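\documentclass[fleqn,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,bm,booktabs,graphicx,algorithm,algorithmic,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\cG}{\mathcal G}\newcommand{\cV}{\mathcal V}
\newcommand{\cO}{\mathcal O}\newcommand{\cH}{\mathcal H}\newcommand{\cL}{\mathcal L}
\newcommand{\bL}{\mathbf L}\newcommand{\bW}{\mathbf W}\newcommand{\bM}{\mathbf M}
\newcommand{\bE}{\mathbf E}\newcommand{\bI}{\mathbf I}\newcommand{\bF}{\mathbf F}
\newcommand{\bLam}{\bm\Lambda}\newcommand{\bGam}{\bm\Gamma}\newcommand{\bphi}{\bm\phi}
\newcommand{\be}{\mathbf e}\newcommand{\bg}{\mathbf g}\newcommand{\bs}{\mathbf s}
\newcommand{\bb}{\mathbf b}\newcommand{\bx}{\mathbf x}\newcommand{\bff}{\mathbf f}
\newcommand{\one}{\mathbf 1}\newcommand{\zero}{\mathbf 0}
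\newcommand{\vol}{\mathrm{vol}}

\title{Exact Network Topology Inference from Smooth Signals\\ with Adversarially Hidden Nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When some nodes of a network are hidden, smooth signals on the other nodes reveal only the Kron reduction of the graph Laplacian, in which true edges are mixed with paths through hidden nodes. We show that this reduction can be inverted exactly under a purely combinatorial condition. A polynomial-time algorithm returns the number of hidden nodes and every edge and weight, including those between hidden nodes. It works for all positive weights and needs no incoherence, genericity, planarity, large girth or correlation decay. There are three consequences. $(i)$ In a random regular graph of fixed degree at least $22$, or in a lossless expander, an adversary may choose the weights and hide a constant fraction of the nodes, and the entire network can still be recovered. $(ii)$ The classical identifiability of trees extends to all networks of maximum average degree at most $4-2\epsilon$ whose hidden nodes have degree at least $40/\epsilon^2$, and the constant $4$ is sharp. $(iii)$ For bounded degrees and weights, $e^{O(\ell)}\log o$ noisy signals on $o$ observed nodes suffice, where $\ell$ is the number of layers of hidden nodes. Exponential dependence on $\ell$ is necessary. On the expanders above, the sample size is polynomial in the number of hidden nodes.

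\medskip\noindent\textbf{Keywords:} Graph learning, partial observability, Kron reduction, expander graphs
\end{abstract}

\section{Introduction}\label{sect1}
A standard way to infer a network from data is to assume that the data vary smoothly along its edges \cite{dong}, \cite{kalofolias}. In many applications some nodes are never measured. Two observed nodes can then carry similar values because they are adjacent, or because a path of hidden nodes joins them. Telling these explanations apart is the central difficulty of topology inference under partial observability.

Convex programs that account for hidden nodes were proposed in \cite{buciulea}, \cite{navarro}, and the effect of ignoring hidden nodes is analyzed in \cite{nguyen}. Our starting point is the work of Peng, Tang, Wang and Shen \cite{peng}. They ask for the graph on the $o$ observed nodes when the number $h$ of hidden nodes is much smaller than $o$, develop a fast solver, and raise the question of how hidden nodes and noise limit the accuracy. Their recovery statement concerns the effective Laplacian, or Kron reduction \cite{dorfler}. This matrix turns the boundary of every connected set of hidden nodes into a clique. It remains to understand when the network itself can be recovered.

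The known answers are of three kinds. First, sparse plus low-rank methods recover the observed subgraph under incoherence conditions, which ask that the influence of the hidden nodes be spread out \cite{cpw}, \cite{renzhou}, \cite{pengshen}. A hidden node that resembles the other nodes of a sparse graph has a concentrated influence. Second, the whole network is identifiable for special topologies. These include trees whose hidden nodes have degree at least three \cite{choi}, \cite{yuan} and, up to star--triangle moves, critical planar networks observed on one face \cite{cim}. Third, graphs with cycles can be learned when the hidden nodes are well separated \cite{bms}, or when correlations decay and the girth is large compared with the depth of the hidden nodes \cite{av}. The last result is the closest to ours. None of these results covers an expander with arbitrary weights and an arbitrary hidden set of linear size. Such a set can contain many cycles, as well as nodes at logarithmic distance from every observation.

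\begin{table}[!t]
\centering
\caption{Recovery Guarantees in the Presence of Hidden Nodes}
\label{tab1}
\resizebox{\textwidth}{!}{%
\begin{tabular}{llll}
\toprule
\textbf{Approach} & \textbf{Networks} & \textbf{Condition on the weights} & \textbf{Recovered object}\\
\midrule
Sparse plus low rank \cite{cpw}, \cite{pengshen} & sparse observed subgraph & incoherence, irrepresentability & observed subgraph\\
Latent trees \cite{choi}, \cite{yuan} & trees & none & entire network\\
Layer stripping \cite{cim} & critical circular planar & none & network up to star--triangle moves\\
Local tree learning \cite{av} & large girth & correlation decay & entire graph\\
\midrule
\textbf{This paper} & average degree below $4$; expanders & none & entire network\\
\bottomrule
\end{tabular}}
\end{table}

Table \ref{tab1} places our results among these. The contributions are as follows:
\begin{itemize}
\item[$1)$] We introduce a combinatorial condition, \emph{peelability}, under which the Kron reduction determines the entire weighted network for all positive weights. We give a polynomial-time algorithm that computes the network (Theorem \ref{thm1}).
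\item[$2)$] We prove that the algorithm is stable. Suppose that degrees are at most $\Delta$, weights lie in $[1/K,1]$, the noise variance is $\sigma^2$ and there are $\ell$ layers of hidden nodes. Then $(K\Delta)^{O(\ell)}(1+\sigma^2)^2\log o$ signals give the exact topology (Theorem \ref{thm2}). On some such networks every method needs at least $(\Delta-1)^{2\ell}/2$ signals (Theorem \ref{thm5}).
\item[$3)$] We locate the density up to which hidden nodes of large degree are always identifiable. The threshold is maximum average degree $4$, twice that of trees (Theorem \ref{thm3}).
\item[$4)$] We show that random regular graphs and lossless expanders can be recovered after an adversary has hidden a constant fraction of their nodes (Theorem \ref{thm4}).
\end{itemize}

Several ingredients have precedents. Removing unknowns through neighbors that see only one of them is the peeling decoder for erasure codes \cite{luby}. On a \emph{known} graph, the same idea identifies couplings \cite{burgarth}, and it is related to layer stripping \cite{cim}. Proportional columns identify siblings in latent trees \cite{choi}, and the word ``anchor'' is borrowed from topic models \cite{agm}. Expansion from hidden to observed variables was used for directed latent models in \cite{ahjk}. The main new step is a test for siblings that makes no false identification on an \emph{unknown} graph with cycles, however the weights are chosen (Proposition \ref{prop2}).

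\textbf{\textit{Synopsis:}} Section \ref{sect2} states the model and the problem. Section \ref{sect3} develops the algorithm. Section \ref{sect4} contains the recovery theorems and their converses, and Section \ref{sect5} concludes. The proofs are collected in the Appendix.

\section{Problem Formulation}\label{sect2}
\subsection{Notations}
A \emph{network} is a connected undirected graph $\cG$ on a set $\cV$ of $m$ nodes, with positive edge weights collected in a matrix $\bW$, together with a partition of $\cV$ into an observed set $\cO$ of size $o\geq2$ and a hidden set $\cH$ of size $h$. Its Laplacian is $\bL=\mathrm{Diag}(\bW\one)-\bW$. We identify networks that differ only in the names of their hidden nodes.

For nodes and sets of nodes, we use:
\begin{itemize}
\item $N(i)$ for the set of neighbors of $i$, and $N[i]:=N(i)\cup\{i\}$; the degree of $i$ is $|N(i)|$,
\item $\partial B$ for the set of nodes outside $B$ that have a neighbor in $B$,
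\item $e(B)$ for the number of edges inside $B$, and $\vol(B)$ for the sum of the degrees in $B$.
\end{itemize}
For matrices, we use:
\begin{itemize}
\item $\bM_{AB}$ for a submatrix, $\bM_A:=\bM_{AA}$, and $[\bM;\bM']$ for vertical stacking,
\item $\Vert\bM\Vert_{\max}$ for the largest absolute entry, and $\bM^\dagger$ for the pseudo-inverse,
\item $\be_i$ for the coordinate vectors, and $\bb_{ij}:=\be_i-\be_j$.
\end{itemize}

Throughout, $\Delta\geq2$ and $K\geq1$ are such that all degrees are at most $\Delta$ and all edge weights lie in $[1/K,1]$. Every network admits such numbers after a change of units. We put $Q:=K\Delta$. We write $\cL(A)$ for the polytope of Laplacians of nonnegatively weighted graphs on $A$ whose diagonal entries are at most $\Delta$. Each row of such a matrix has $l_1$-norm at most $2\Delta$. The letter $C$ denotes an absolute constant that may change from line to line. Since $Q\geq2$, constant factors can be absorbed into $Q^C$.

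\subsection{Smooth Signals}
We use the Gaussian model of smoothness from \cite{dong}, which also generates the synthetic data in \cite{peng}:
\begin{equation}\label{eq:model}
\bx=\bx^\circ+c\one+\bm\xi,\qquad \bx^\circ\sim\mathcal N(\zero,\bL^\dagger),\quad \bm\xi\sim\mathcal N(\zero,\sigma^2\bI).
\end{equation}
Here $\bx^\circ$ and $\bm\xi$ are independent. The variation $\bx^T\bL\bx$ ignores constants, so the offset $c$ is arbitrary and may depend on $\bx^\circ$. The data $\bx_1,\ldots,\bx_n\in\mathbb R^{\cO}$ are the restrictions to $\cO$ of $n$ independent signals.

\subsection{Influence of Hidden Nodes}
Let $\cO\subseteq A\subseteq\cV$ and $B=\cV\setminus A$. The Kron reduction onto $A$, and the harmonic measure of a node $v\in B$, are
\begin{equation*}
\bLam^A:=\bL_A-\bW_{AB}\bL_B^{-1}\bW_{BA},\qquad \bg_v:=\bW_{AB}\bL_B^{-1}\be_v\in\mathbb R^A .
\end{equation*}
We need the following standard facts (see \cite{dorfler}); a proof is included in \ref{app:lem1}.
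\begin{lem}\label{lem1}
\begin{itemize}
\item[(a)] Each $\bphi_A\in\mathbb R^A$ has a unique extension $\bphi$ to $\cV$ with $(\bL\bphi)_B=\zero$, called its harmonic extension. It satisfies $\phi_v=\bg_v^T\bphi_A$ for $v\in B$ and $(\bL\bphi)_A=\bLam^A\bphi_A$. Each $\bg_v$ is a probability vector.
\item[(b)] The matrix $\bLam^A$ belongs to $\cL(A)$, and its kernel is spanned by $\one$. If $i\in A\setminus\partial B$, then $\bLam^A\be_i=(\bL\be_i)_A$. If distinct $i,j\in A$ have a common neighbor in $B$, then $-\Lambda^A_{ij}\geq1/(K^2\Delta)$.
\item[(c)] Let $i\in A$ satisfy $N(i)\cap B=\{v\}$, and put $\bs_i:=(\bL\be_i)_A$. Then
\begin{equation}\label{eq:private}
\bLam^A\be_i=\bs_i-W_{iv}\bg_v,\qquad \one^T\bs_i=W_{iv},\qquad (\bg_u)_i=W_{iv}(\bL_B^{-1})_{vu}\quad(u\in B).
\end{equation}
\item[(d)] Let $R\subseteq B$, and let $\bGam$ have columns $\bg_v$, $v\in R$. Then $\bLam^{A\cup R}[\bI;\bGam^T]=[\bLam^A;\zero]$, and $(\bLam^{A\cup R})_R$ is the inverse of $(\bL_B^{-1})_R$.
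\end{itemize}
\end{lem}
By (a), $\bff^T\bL^\dagger\bff=\bff^T(\bLam^{\cO})^\dagger\bff$ for every zero-sum vector $\bff$ supported on $\cO$. Hence the law of the observed differences depends on the network only through $\bLam^{\cO}$.

\subsection{Peelable Networks}
\begin{definition}\label{def1}
Fix an integer $k\geq2$. A node $i\notin B$ is an \emph{anchor} of $v$ relative to $B$ if
\begin{equation*}
N(i)\cap B=\{v\}\qquad\text{and}\qquad |N[i]\cap\partial B|\leq k.
\end{equation*}
Put $B_0:=\cH$, and obtain $B_t$ from $B_{t-1}$ by deleting all nodes that have at least $4k+1$ anchors relative to $B_{t-1}$. The network is \emph{$(k,\ell)$-peelable}, for an integer $\ell\geq1$, if $B_\ell=\emptyset$ and
\begin{equation}\label{eq:codeg}
|N[u]\cap N[v]|\leq k\qquad\text{for all distinct }u,v\in\cV.
\end{equation}
\end{definition}
The definition does not involve the weights. It is also monotone:
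\begin{equation}\label{eq:mono}
\text{if } v\in B'\subseteq B, \text{ then an anchor of $v$ relative to $B$ is an anchor of $v$ relative to $B'$.}
\end{equation}
Indeed, $v$ is the only node of $B$ in $N[i]$, so $N[i]\cap\partial B'\subseteq N[i]\cap\partial B$.

\textbf{\textit{Problem 1:}} From $\bx_1,\ldots,\bx_n$, find the number of hidden nodes, the graph $\cG$ and the weights $\bW$, assuming that:

(\textbf{A1}) the network is $(k,\ell)$-peelable;

(\textbf{A2}) the signals follow \eqref{eq:model}.

\noindent The numbers $k$ and $\sigma$ and the upper bounds $\ell$, $K$, $\Delta$ are given. A solution contains the observed block $\bW_{\cO}$, which is the target of \cite{buciulea} and \cite{peng}.

\begin{remark}
Anchors may themselves be hidden, so a hidden node need not have any observed neighbor. No node is an anchor of two different nodes during the peeling, and therefore $h\leq o/(4k)$. Thus (\textbf{A1}) is a local version of the usual assumption $h\ll o$. Some restriction such as \eqref{eq:codeg} is needed, because an observed clique with equal weights is the Kron reduction of a star. The noise level must also be known: in a star with hidden center, adding noise is equivalent to weakening the edges.
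\end{remark}

\section{Proposed Reconstruction Framework}\label{sect3}
The algorithm maintains a set $A\supseteq\cO$ of discovered nodes and an estimate $\bM\in\cL(A)$ of $\bLam^A$. Each round discovers some nodes of $B=\cV\setminus A$ and estimates the Kron reduction that we would have obtained by observing them. When $B$ is empty, $\bM$ estimates $\bL$. We assume (\textbf{A1}) and (\textbf{A2}) throughout this section.

\subsection{Initial Estimate}
For zero-sum vectors $\bff,\bff'\in\mathbb R^{\cO}$ and distinct $i,j\in\cO$, define
\begin{equation*}
\langle\bff,\bff'\rangle_n:=\frac1n\sum_{r=1}^n(\bff^T\bx_r)(\bff'^T\bx_r)-\sigma^2\bff^T\bff',\qquad
\hat z_{ij}:=\frac1n\sum_{r=1}^n(\bb_{ij}^T\bx_r)^2,
\end{equation*}
and put $\rho:=\Delta\,(K(1+\ell Q^\ell)+2\sigma^2)^{1/2}$. We start from a solution of the linear program
\begin{equation}\label{eq:init}
\min_{\bM\in\cL(\cO)}\ \max_{i,\ p\neq q}\frac{|\langle\bM\be_i,\bb_{pq}\rangle_n-(\bb_{pq})_i|}{\sqrt{\hat z_{pq}}}
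\qquad\mathrm{s.t.}\quad\sum_{j\neq i}(-M_{ij})\sqrt{\hat z_{ij}}\leq2\rho\quad(i\in\cO).
\end{equation}
This is a variant of the CLIME estimator \cite{clime}, weighted so that no spectral gap is needed. The following bound is proved in \ref{app:prop1}.
\begin{prop}\label{prop1}
If $n\geq C\log o$, then with probability at least $1-1/o$ every solution of \eqref{eq:init} satisfies
$\Vert\bM-\bLam^{\cO}\Vert_{\max}\leq C\rho^2\sqrt{(\log o)/n}$.
\end{prop}

\subsection{Link Test}
By \eqref{eq:private}, two anchors of the same node have columns in $\bLam^A$ that are proportional outside their own closed neighborhoods. These neighborhoods are unknown and may be large, so we cannot simply count the entries where proportionality fails. We examine how those entries are connected to each other. A failure caused by a hidden node shows up on a large clique of the reduced graph, whereas a failure caused by the edges of two anchors does not.

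Set $\mu:=1/(2K^2\Delta)$ and $\tau:=(4Q)^{-\ell-3}$. Distinct $i,j\in A$ are \emph{heavy neighbors} if $-M_{ij}>\mu$. A member of a set $T\subseteq A$ is \emph{crowded} if it has at least $2k$ heavy neighbors in $T$.
\begin{definition}\label{def2}
A node $i\in A$ is \emph{linked} to $i'\in A\setminus\{i\}$ if they have more than $k$ common heavy neighbors and, for at least one common heavy neighbor $j$, the set
\begin{equation}\label{eq:T}
T:=\{p\in A:\ |M_{pi}-cM_{pi'}|>\tau\},\qquad c:=M_{ij}/M_{i'j},
\end{equation}
has at most $2k$ crowded members.
\end{definition}
The next proposition, proved in \ref{app:prop2}, is the core of the paper.
\begin{prop}\label{prop2}
There is an absolute constant $C_0$ such that the following holds whenever $\bM\in\cL(A)$ and $\Vert\bM-\bLam^A\Vert_{\max}\leq Q^{-C_0}\tau$.
\begin{itemize}
\item[(a)] If $v\in B$ has at least $4k+1$ anchors relative to $B$, then each of them is linked to all the others.
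\item[(b)] If $i$ is linked to $i'$, then $N(i)\cap B=N(i')\cap B\neq\emptyset$.
\end{itemize}
\end{prop}

\subsection{Exposing Hidden Nodes}
Call $i\in A$ a \emph{pivot} if it is linked to at least $4k$ nodes, and choose a set $P$ of $4k$ such nodes. Compute
\begin{equation}\label{eq:med}
c_{i'}:=\operatorname*{median}_{j\in P\setminus\{i'\}}\frac{M_{ij}}{M_{i'j}}\quad(i'\in P),\qquad
\tilde\bs_i:=\operatorname*{median}_{i'\in P}\ \bM(\be_i-c_{i'}\be_{i'}),
\end{equation}
where the second median is taken entrywise. Obtain $\hat\bs_i$ from $\tilde\bs_i$ by setting to zero the entries of magnitude below $1/(2K)$, and put
\begin{equation}\label{eq:g}
\hat w_i:=\one^T\hat\bs_i,\qquad\hat\bg_i:=(\hat\bs_i-\bM\be_i)/\hat w_i .
\end{equation}
Several pivots may point to the same hidden node. We therefore keep a maximal set $I$ of pivots whose vectors $\hat\bg_i$ are pairwise more than $1/(4Q)$ apart in $l_\infty$. We create one new node $v(i)$ for each $i\in I$. Let $R$ be the set of new nodes, and let $\hat\bGam$ have columns $\hat\bg_i$, $i\in I$. The next estimate solves the linear program
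\begin{equation}\label{eq:lift}
\min_{\bM'\in\cL(A\cup R)}\ \max\Big\{\big\Vert\bM'[\bI;\hat\bGam^T]-[\bM;\zero]\big\Vert_{\max},\
\max_{i\in I}\big\Vert\bM'\be_i-[\hat\bs_i;-\hat w_i\be_{v(i)}]\big\Vert_\infty\Big\}.
\end{equation}
One round multiplies the error by a factor that does not depend on the size of the network or on $\ell$. The proof is in \ref{app:prop3}.
\begin{prop}\label{prop3}
There is an absolute constant $C_1$ such that the following holds whenever $\bM\in\cL(A)$ and $\Vert\bM-\bLam^A\Vert_{\max}\leq\eta\leq Q^{-C_1}\tau$. Every pivot $i$ has exactly one neighbor in $B$. Identifying $v(i)$ with that neighbor embeds $R$ in $B$. The set $R$ contains every node with at least $4k+1$ anchors relative to $B$, and
\begin{equation*}
\Vert\bM'-\bLam^{A\cup R}\Vert_{\max}\leq Q^{C_1}\eta .
\end{equation*}
\end{prop}

Algorithm \ref{alg1} assembles these steps.
\begin{algorithm}[!ht]
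\caption{Inverse Kron Reduction by Peeling}
\label{alg1}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\begin{algorithmic}[1]
\REQUIRE signals $\bx_1,\ldots,\bx_n$ on $\cO$; parameters $k$, $\ell$, $K$, $\Delta$, $\sigma$
\ENSURE node set $A$ and weights $\hat\bW$
\STATE set $A\leftarrow\cO$ and compute $\bM$ from \eqref{eq:init}
\FOR{$t=1,\ldots,\ell$}
\STATE find all pivots using Definition \ref{def2}; leave the loop if there is none
\STATE compute \eqref{eq:med} and \eqref{eq:g} for each pivot, and select $I$ and $R$
\STATE solve \eqref{eq:lift}, and set $A\leftarrow A\cup R$, $\bM\leftarrow\bM'$
\ENDFOR
\STATE set $\hat W_{ij}\leftarrow-M_{ij}$ if $-M_{ij}>1/(2K)$, and $\hat W_{ij}\leftarrow0$ otherwise
\end{algorithmic}
\end{algorithm}

\subsection{Computational Complexity}
A round examines at most $m^3$ triples $(i,i',j)$, each in $O(m^2)$ operations, and solves one linear program with $O(m^2)$ variables and constraints. At most $\min\{\ell,h+1\}$ rounds are started. The program \eqref{eq:init} has $O(o^3)$ constraints. The exponents do not depend on $k$, $\ell$, $K$ or $\Delta$.

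\section{Recovery Analysis}\label{sect4}
\subsection{Exact Recovery of the Entire Network}
Our first result concerns exact data. Its proof is in \ref{app:thm12}.
\begin{thm}\label{thm1}
Let two $(k,\ell)$-peelable networks with arbitrary positive weights have the same observed set and the same Kron reduction $\bLam^{\cO}$. Then they are the same weighted network. Given only $\bLam^{\cO}$ and $k$, this network can be computed with a number of arithmetic operations that is polynomial in $m$.
\end{thm}
The finite-sample version is proved in the same place.
\begin{thm}\label{thm2}
There are absolute constants $C_2,C_3$ such that the following holds under (\textbf{A1}) and (\textbf{A2}). If
\begin{equation*}
n\geq(K\Delta)^{C_2\ell}(1+\sigma^2)^2\log o,
\end{equation*}
then with probability at least $1-1/o$ Algorithm \ref{alg1} returns exactly the graph $\cG$, hidden nodes included, and
\begin{equation*}
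\Vert\hat\bW-\bW\Vert_{\max}\leq(K\Delta)^{C_3\ell}(1+\sigma^2)\sqrt{\frac{\log o}{n}} .
\end{equation*}
\end{thm}

\subsection{Sparse Networks and Expanders}
Peelability follows from familiar properties of the graph. For $0<\epsilon\leq1$ put
\begin{equation*}
k_\epsilon:=\lfloor4/\epsilon\rfloor,\qquad
\delta_\epsilon:=(2-\epsilon)\Big(2+\frac{4k_\epsilon+2}{\epsilon}\Big)<\frac{40}{\epsilon^2}.
\end{equation*}
The following proposition is proved in \ref{app:prop4}.
\begin{prop}\label{prop4}
Let $h\geq1$.
\begin{itemize}
\item[(a)] Suppose that $e(S)\leq(2-\epsilon)|S|$ whenever $|S|\leq\max\{k_\epsilon+1,|\cH\cup\partial\cH|\}$, and that every hidden node has degree at least $\delta>\delta_\epsilon$. Then the network is $(k_\epsilon,\ell)$-peelable with
\begin{equation*}
\ell=1+\Big\lfloor\frac{2\log\vol(\cH)}{\epsilon(1-\delta_\epsilon/\delta)}\Big\rfloor .
\end{equation*}
\item[(b)] Suppose that $|\partial S|\geq\frac{39}{40}\Delta|S|$ whenever $|S|\leq\Delta h$. Then the network is $(\lceil\Delta/10\rceil,\ell)$-peelable with $\ell=1+\lfloor5\log h\rfloor$.
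\end{itemize}
\end{prop}

The maximum average degree of a graph is $\max_{S\neq\emptyset}2e(S)/|S|$. It is below $2$ for trees, and below $10/3$ for planar graphs of girth at least five. Let $\mathcal S(\epsilon,\delta)$ be the class of networks of maximum average degree at most $4-2\epsilon$ in which every hidden node has degree at least $\delta$. The weights, the largest degree and the positions of the hidden nodes are unrestricted. The next two theorems are proved in \ref{app:thm34}.
\begin{thm}\label{thm3}
Let $0<\epsilon\leq1$.
\begin{itemize}
\item[(a)] If $\delta\geq40/\epsilon^2$, then a network in $\mathcal S(\epsilon,\delta)$ is determined within this class by its Kron reduction, and can be computed from it with polynomially many arithmetic operations.
\item[(b)] If $\delta\leq\lfloor4/\epsilon\rfloor-2$, then $\mathcal S(\epsilon,\delta)$ contains two networks, each with one hidden node, that have the same Kron reduction and different observed subgraphs.
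\end{itemize}
In particular, at maximum average degree $4$ no lower bound on the hidden degrees ensures identifiability.
\end{thm}

\begin{thm}\label{thm4}
Fix $\Delta$. There is an absolute constant $C_4$ and a number $\gamma>0$, independent of $m$, such that the conclusion below holds in each of the following cases:
\begin{itemize}
\item[(a)] with probability tending to one as $m\to\infty$, if $\cG$ is a uniformly random $\Delta$-regular graph and $\Delta\geq22$;
\item[(b)] if $\cG$ is connected, has degrees at most $\Delta$, and satisfies $|\partial S|\geq\frac{39}{40}\Delta|S|$ for all $|S|\leq\gamma_0m$, where $\gamma_0>0$ is fixed.
\end{itemize}
Simultaneously for all positive weights and all hidden sets of size at most $h$, where $1\leq h\leq\gamma m$, the algorithm of Theorem \ref{thm1} recovers the entire network from its Kron reduction. If the weights lie in $[1/K,1]$, then Algorithm \ref{alg1} recovers $\cG$ with probability at least $1-1/o$ as soon as
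\begin{equation*}
n\geq(\Delta h)^{C_4\log(K\Delta)}(1+\sigma^2)^2\log o .
\end{equation*}
\end{thm}

\begin{remark}
The weights and the hidden set may be chosen after the graph has been inspected. The algorithm is told neither the graph nor the exact number of hidden nodes. Explicit constant-degree graphs with the expansion in (b) are constructed in \cite{lossless}. Those graphs need not have large girth, and our condition allows cycles of every length.
\end{remark}

\subsection{The Cost of Depth}
The exponential dependence on $\ell$ in Theorem \ref{thm2} cannot be avoided, even with unit weights and no noise. The proof is in \ref{app:thm5}.
\begin{thm}\label{thm5}
Let $\cG$ be a $\Delta$-regular graph with unit weights that satisfies \eqref{eq:codeg}, where $\Delta\geq4k+2$. Suppose that the second smallest eigenvalue of $\bL$ is at least $4$, and that the nodes within distance $\ell$ of some edge $\{u,v\}$ induce a tree. Hide the nodes within distance $\ell-1$ of this edge, and let $\cG'$ be $\cG$ with the edge removed. Both networks are $(k,\ell)$-peelable. If
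\begin{equation*}
n\leq\tfrac12(\Delta-1)^{2\ell},
\end{equation*}
then, for a suitable choice of offsets in \eqref{eq:model}, every estimator of the topology fails with probability at least $3/8$ on one of them.
\end{thm}

\begin{remark}
Ramanujan graphs of large girth \cite{lps} satisfy these hypotheses. In Theorem \ref{thm5} we have $h\leq(\Delta-1)^\ell$, so at least $h^2/2$ signals are needed however large $o$ is. The cost of recovering the entire network is therefore not controlled by the ratio $h/o$. A hidden set of linear size with a bounded number of layers costs $O(\log o)$ signals, while a single hidden ball costs a power of its size.
\end{remark}

\section{Conclusion}\label{sect5}
We have shown that smooth signals on the observed nodes of a peelable network determine the whole network, and that it can be computed efficiently and stably. This gives exact recovery on expanders with a constant fraction of adversarially hidden nodes, and a sharp density threshold for the identifiability of hidden nodes of large degree.

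Three questions remain open. (1) Peelability requires hidden degrees of at least nine, so our results do not contain the degree-three theorem for trees. In Theorem \ref{thm3}, the smallest sufficient degree is only known to lie between the orders $1/\epsilon$ and $1/\epsilon^2$. (2) The counterexample at average degree $4$ uses two nodes with the same neighborhood. We do not know whether \eqref{eq:codeg} and large hidden degrees give identifiability at every bounded density. (3) The bases of the exponentials in Theorems \ref{thm2} and \ref{thm5} do not match.

\appendix
\section{Appendix}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

\subsection{Proof of \textit{Lemma 1}}\label{app:lem1}
\textit{Proof}. Since $\cG$ is connected and $A\neq\emptyset$, the matrix $\bL_B$ is positive definite. Its off-diagonal entries are nonpositive, so $\bL_B^{-1}$ is entrywise nonnegative.

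(a) The equation $(\bL\bphi)_B=\zero$ reads $\bL_B\bphi_B=\bW_{BA}\bphi_A$, and substitution gives both formulas. Constant vectors are harmonic, so $\bg_v^T\one=1$.

(b) By (a), $\bLam^A\bphi_A=\zero$ if and only if $\bphi_A$ is constant. The matrix subtracted from $\bL_A$ in the definition of $\bLam^A$ is entrywise nonnegative, so $\bLam^A\in\cL(A)$. Its $i$-th column vanishes if $i\notin\partial B$. If $v\in B$ is adjacent to $i$ and $j$, its $(i,j)$ entry is at least $W_{iv}W_{jv}(\bL_B^{-1})_{vv}$, and $(\bL_B^{-1})_{vv}\geq1/L_{vv}\geq1/\Delta$.

(c) Use $\bW_{BA}\be_i=W_{iv}\be_v$ and $\one^T\bL\be_i=0$.

(d) The harmonic extension of $\bphi_A$ is also the harmonic extension of its own restriction $[\bI;\bGam^T]\bphi_A$ to $A\cup R$. Applying (a) to both sets gives the first identity. The block $(\bLam^{A\cup R})_R$ is the Schur complement of $\bL_B$ onto $R$, which gives the second. $\hfill\square$

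\subsection{Proof of \textit{Proposition 1}}\label{app:prop1}
\textit{Proof}. Write $\bLam=\bLam^{\cO}$ and $\langle\bff,\bff'\rangle:=\bff^T\bLam^\dagger\bff'$. The variance of $x_i-x_j$ is $z_{ij}:=r_{ij}+2\sigma^2$, where $r_{ij}=\bb_{ij}^T\bL^\dagger\bb_{ij}$ is the effective resistance. We first show that
\begin{equation}\label{eq:rho}
\sum_{j\neq i}|\Lambda_{ij}|\sqrt{z_{ij}}\leq\rho\qquad(i\in\cO).
\end{equation}
Run the random walk with transition probabilities $W_{pq}/L_{pp}$ from $i$ until its next visit to $\cO$. It ends at $j\neq i$ with probability $|\Lambda_{ij}|/L_{ii}$. The resistance $r_{ij}$ is at most that of any path from $i$ to $j$, hence at most $K$ times the number of steps taken. Each node of $B_{t-1}\setminus B_t$ has a neighbor outside $B_{t-1}$. From any hidden node, the walk therefore reaches $\cO$ within $\ell$ steps with probability at least $Q^{-\ell}$. So the expected number of steps is at most $1+\ell Q^\ell$, and
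\begin{equation*}
\sum_{j\neq i}|\Lambda_{ij}|z_{ij}\leq\Delta\big(K(1+\ell Q^\ell)+2\sigma^2\big).
\end{equation*}
Since $\sum_{j\neq i}|\Lambda_{ij}|\leq\Delta$, the Cauchy--Schwarz inequality gives \eqref{eq:rho}.

Let $\zeta=C\sqrt{(\log o)/n}$; we may assume $\zeta\leq1/2$. By Bernstein's inequality for products of Gaussian variables and a union bound, with probability at least $1-1/o$,
\begin{equation*}
|\langle\bb_{ij},\bb_{pq}\rangle_n-\langle\bb_{ij},\bb_{pq}\rangle|\leq\zeta\sqrt{z_{ij}z_{pq}}\qquad\text{for all }i\neq j,\ p\neq q.
\end{equation*}
On this event $\hat z_{ij}/z_{ij}\in[1/2,3/2]$, so $\bLam$ is feasible for \eqref{eq:init}. Every feasible $\bM$ satisfies $\bM\be_i=\sum_{j\neq i}|M_{ij}|\bb_{ij}$ and $\sum_{j\neq i}|M_{ij}|\sqrt{z_{ij}}\leq3\rho$. Hence
\begin{equation}\label{eq:dev}
|\langle\bM\be_i,\bb_{pq}\rangle_n-\langle\bM\be_i,\bb_{pq}\rangle|\leq3\rho\zeta\sqrt{z_{pq}} .
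\end{equation}
Since $\langle\bLam\be_i,\bb_{pq}\rangle=(\bb_{pq})_i$, the optimal value of \eqref{eq:init} is at most $3\sqrt2\rho\zeta$. Applying \eqref{eq:dev} to a minimizer gives $|\langle(\bM-\bLam)\be_i,\bb_{pq}\rangle|\leq9\rho\zeta\sqrt{z_{pq}}$. Finally, by \eqref{eq:rho},
\begin{equation*}
|M_{pi}-\Lambda_{pi}|=|\langle(\bM-\bLam)\be_i,\bLam\be_p\rangle|
\leq\sum_{q\neq p}|\Lambda_{pq}|\,|\langle(\bM-\bLam)\be_i,\bb_{pq}\rangle|\leq9\rho^2\zeta .
\end{equation*}
$\hfill\square$

\subsection{Proof of \textit{Proposition 2}}\label{app:prop2}
\textit{Proof}. Write $\bLam=\bLam^A$ and $\eta=\Vert\bM-\bLam\Vert_{\max}$, so that $\eta<\mu$. Lemma \ref{lem1}(b) gives two facts.
\begin{itemize}
\item[(F1)] Two nodes of $A$ with a common neighbor in $B$ are heavy neighbors.
\item[(F2)] The heavy neighbors of a node of $A\setminus\partial B$ are adjacent to it in $\cG$.
\end{itemize}
The ratio $c$ in \eqref{eq:T} lies in $[\mu/\Delta,\Delta/\mu]=[1/(2Q^2),2Q^2]$.

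(a) Let $i,i'$ be anchors of $v$. By (F1), the other anchors, at least $4k-1>k$ in number, are common heavy neighbors of $i$ and $i'$. By \eqref{eq:codeg}, at most $2k$ neighbors of $v$ lie in $N[i]\cup N[i']$, so some anchor $j$ lies outside this set. Put $c^*:=W_{iv}/W_{i'v}\leq K$. Equation \eqref{eq:private} gives
\begin{equation}\label{eq:cancel}
\bLam(\be_i-c^*\be_{i'})=\bs_i-c^*\bs_{i'},
\end{equation}
and the right side vanishes outside $N[i]\cup N[i']$. In particular $\Lambda_{ij}=c^*\Lambda_{i'j}$, so
\begin{equation}\label{eq:ratio}
|M_{ij}/M_{i'j}-c^*|\leq(1+K)\eta/\mu .
\end{equation}
For this choice of $j$, the vector $\bM(\be_i-c\be_{i'})$ is within $Q^C\eta$ of \eqref{eq:cancel} in $l_\infty$. If $C_0$ is large enough, it follows that $T\subseteq N[i]\cup N[i']$.

Let $p\in T\setminus\partial B$; then $p\neq i,i'$. By (F2), the node $p$ and its heavy neighbors in $T$ all lie in $N[p]\cap(N[i]\cup N[i'])$. This set has at most $2k$ elements by \eqref{eq:codeg}, so $p$ is not crowded. Thus every crowded member of $T$ lies in $(N[i]\cup N[i'])\cap\partial B$. There are at most $2k$ such nodes, because $i$ and $i'$ are anchors.

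(b) Let $c$ and $T$ witness the link, and let $\bphi$ be the harmonic extension of $\be_i-c\be_{i'}$. Then $\bphi$ vanishes on $A\setminus\{i,i'\}$ and $\bL\bphi$ vanishes on $B$. Moreover,
\begin{equation}\label{eq:offT}
|(\bL\bphi)_p|\leq\tau+(1+c)\eta\leq2\tau\qquad(p\in A\setminus T).
\end{equation}
Put $\tau_t:=(4Q)^t\tau$. We prove by induction on $t$ that
\begin{equation}\label{eq:induct}
|\phi_v|\leq\tau_t\qquad\text{for all }v\in B\setminus B_t .
\end{equation}
For $t=0$ there is nothing to prove, since $B\subseteq\cH=B_0$. Assume \eqref{eq:induct} for $t-1$, and let $v\in B\cap(B_{t-1}\setminus B_t)$. This node has at least $4k+1$ anchors relative to $B_{t-1}$. Since $v\neq i,i'$, condition \eqref{eq:codeg} leaves a set $J$ of $2k+1$ of them outside $N[i]\cup N[i']$. For $p\in J$, the set $N[p]\setminus\{v\}$ is disjoint from $B_{t-1}\cup\{i,i'\}$. So $|\phi|\leq\tau_{t-1}$ on this set, and
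\begin{equation}\label{eq:step}
|(\bL\bphi)_p+W_{pv}\phi_v|\leq2\Delta\tau_{t-1}\qquad(p\in J).
\end{equation}
We claim that $|(\bL\bphi)_p|\leq2\tau$ for some $p\in J$. This is clear if $J$ meets $B$. Otherwise $J\subseteq A$, and the members of $J$ are pairwise heavy neighbors by (F1). If $J$ were contained in $T$, then all of its $2k+1$ members would be crowded, which contradicts the link. So some $p\in J$ lies outside $T$, and \eqref{eq:offT} proves the claim. Now \eqref{eq:step} gives
\begin{equation*}
|\phi_v|\leq K(2\tau+2\Delta\tau_{t-1})\leq\tau_t,
\end{equation*}
which completes the induction.

As $B_\ell=\emptyset$, we obtain $\Vert\bphi_B\Vert_\infty\leq(4Q)^{-3}$. For every $u\in B$, therefore,
\begin{equation*}
|W_{ui}-cW_{ui'}|=|(\bL_B\bphi_B)_u|\leq2\Delta(4Q)^{-3}=\frac1{32KQ^2}.
\end{equation*}
If $u$ were adjacent to exactly one of $i$ and $i'$, the left side would be at least $\min\{1,c\}/K\geq1/(2KQ^2)$. Hence $N(i)\cap B=N(i')\cap B$. If this set were empty, then by (F2) and \eqref{eq:codeg} the nodes $i,i'$ would have at most $k$ common heavy neighbors, contrary to Definition \ref{def2}. $\hfill\square$

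\subsection{Proof of \textit{Proposition 3}}\label{app:prop3}
\textit{Proof}. Take $C_1$ larger than $C_0$ and than the exponents $C$ below. Then every error $Q^C\eta$ that occurs is at most $\tau\leq(4Q)^{-3}$.

\textit{Step 1: one pivot.} Let $i$ be a pivot with set $P$. By Proposition \ref{prop2}(b), the $4k+1$ nodes of $P\cup\{i\}$ have the same nonempty neighborhood in $B$. By \eqref{eq:codeg}, this neighborhood is a single node $v$. Hence \eqref{eq:cancel} holds for each $i'\in P$, and the nodes of $P\cup\{i\}$ are pairwise heavy neighbors.

Fix $i'\in P$. Among the $4k-1$ nodes $j\in P\setminus\{i'\}$, at most $2k-2$ lie in $N[i]\cup N[i']$, because $i$ and $i'$ themselves count towards the bound \eqref{eq:codeg}. The other nodes form a strict majority and satisfy \eqref{eq:ratio}. Thus $|c_{i'}-W_{iv}/W_{i'v}|\leq Q^C\eta$, and
\begin{equation*}
\Vert\bM(\be_i-c_{i'}\be_{i'})-\bs_i+(W_{iv}/W_{i'v})\bs_{i'}\Vert_\infty\leq Q^C\eta .
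\end{equation*}
For a fixed $p\in A$, we have $(\bs_{i'})_p\neq0$ only if $i'\in N[p]\cap N[v]$. This holds for at most $k$ of the $4k$ nodes $i'$, so $\Vert\tilde\bs_i-\bs_i\Vert_\infty\leq Q^C\eta$. The vector $\bs_i$ has at most $\Delta$ nonzero entries, each of magnitude at least $1/K$. Hence $\hat\bs_i$ has the same support as $\bs_i$, and \eqref{eq:private} yields
\begin{equation}\label{eq:local}
\Vert\hat\bs_i-\bs_i\Vert_\infty+|\hat w_i-W_{iv}|+\Vert\hat\bg_i-\bg_v\Vert_\infty\leq Q^C\eta .
\end{equation}

\textit{Step 2: duplicates.} Let pivots $i$ and $j$ have distinct neighbors $v$ and $u$ in $B$. By \eqref{eq:private} and $\Vert\bL_B\Vert_2\leq2\Delta$,
\begin{equation*}
\frac{(\bg_v-\bg_u)_i}{W_{iv}}-\frac{(\bg_v-\bg_u)_j}{W_{ju}}=\bb_{vu}^T\bL_B^{-1}\bb_{vu}\geq\frac1\Delta .
\end{equation*}
Therefore $\Vert\bg_v-\bg_u\Vert_\infty\geq1/(2Q)$. By \eqref{eq:local}, the vectors $\hat\bg$ of two pivots are more than $1/(4Q)$ apart if and only if their neighbors in $B$ differ. So $I$ contains exactly one pivot for each node of $B$ that is adjacent to a pivot. By Proposition \ref{prop2}(a), these nodes include all nodes with at least $4k+1$ anchors relative to $B$.

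\textit{Step 3: the linear program.} Put $\bLam':=\bLam^{A\cup R}$. By Lemma \ref{lem1}(b) and (d), this matrix makes the objective of \eqref{eq:lift} vanish when all estimates are replaced by their true values. Matrices in $\cL(A\cup R)$ have rows of $l_1$-norm at most $2\Delta$. By \eqref{eq:local}, this replacement therefore changes the objective at any feasible point by at most $Q^C\eta$. Consequently $\bE:=\bM'-\bLam'$ satisfies
\begin{equation}\label{eq:E}
\Vert\bE_{\cdot A}+\bE_{\cdot R}\bGam^T\Vert_{\max}\leq Q^C\eta,\qquad\Vert\bE\be_i\Vert_\infty\leq Q^C\eta\quad(i\in I),
\end{equation}
where $\bE_{\cdot A}$ and $\bE_{\cdot R}$ are its two blocks of columns.

Let $\bF:=(\bL_B^{-1})_R$. For $i\in I$, equation \eqref{eq:private} gives $\bGam^T\be_i=W_{iv(i)}\bF\be_{v(i)}$. Reading \eqref{eq:E} in the columns $i\in I$, we find $\Vert\bE_{\cdot R}\bF\Vert_{\max}\leq Q^C\eta$. By Lemma \ref{lem1}(d), $\bF^{-1}=\bLam'_R$ has columns of $l_1$-norm at most $2\Delta$. Hence $\Vert\bE_{\cdot R}\Vert_{\max}\leq Q^C\eta$. Finally, \eqref{eq:private} shows that for every $p\in A$,
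\begin{equation*}
\sum_{v\in R}(\bg_v)_p\leq K\sum_{i\in I}\big(|L_{pi}|+|\Lambda^A_{pi}|\big)\leq4Q .
\end{equation*}
Thus $\Vert\bE_{\cdot R}\bGam^T\Vert_{\max}\leq Q^C\eta$, and \eqref{eq:E} gives $\Vert\bE_{\cdot A}\Vert_{\max}\leq Q^C\eta$. $\hfill\square$

\subsection{Proof of \textit{Theorems 1 and 2}}\label{app:thm12}
\textit{Proof}. Suppose that the loop of Algorithm \ref{alg1} starts from $\bM\in\cL(\cO)$ with
\begin{equation}\label{eq:start}
\Vert\bM-\bLam^{\cO}\Vert_{\max}\leq\eta_0\leq Q^{-C_1\ell}\tau .
\end{equation}
We claim that after $t$ rounds $B\subseteq B_t$ and $\Vert\bM-\bLam^A\Vert_{\max}\leq Q^{C_1t}\eta_0$. If this holds after $t-1<\ell$ rounds, then Proposition \ref{prop3} applies in round $t$. By \eqref{eq:mono}, every node of $B\setminus B_t$ has at least $4k+1$ anchors relative to $B$, so it is discovered in that round. This proves the claim.

The loop cannot end early while $B\neq\emptyset$. Indeed, for the largest $t'$ with $B\subseteq B_{t'}$, the set $B\setminus B_{t'+1}$ is nonempty, and by \eqref{eq:mono} its nodes supply pivots. The loop therefore ends with $A=\cV$ and $\Vert\bM-\bL\Vert_{\max}\leq Q^{C_1\ell}\eta_0<1/(2K)$. The last line of the algorithm then returns the exact edge set, with weight errors at most $Q^{C_1\ell}\eta_0$.

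For Theorem \ref{thm2}, note that $\rho^2\leq Q^{C\ell}(1+\sigma^2)$ and $\tau\geq Q^{-C\ell}$. If $C_2$ is large enough, Proposition \ref{prop1} gives \eqref{eq:start} with $\eta_0=Q^{C\ell}(1+\sigma^2)\sqrt{(\log o)/n}$.

For Theorem \ref{thm1}, rescale both networks by a common factor and choose $K,\Delta$ that are valid for both. Start the loop from $\bM=\bLam^{\cO}$, so that $\eta_0=0$. The output equals each of the two networks, so they coincide.

To compute the network without knowing $\ell,K,\Delta$, replace the thresholds $\mu$, $\tau$, $1/(2K)$ and $1/(4Q)$ by zero, and continue until there is no pivot. Facts (F1) and (F2) still hold, and the proof of Proposition \ref{prop2}(a) is unchanged. The induction in (b) now gives $\bphi_B=\zero$, so $W_{ui}=cW_{ui'}$ on $B$ with $c>0$, and the same conclusion follows. The medians \eqref{eq:med} are exact. In place of \eqref{eq:lift}, solve the linear system that sets its objective to zero. Step 3 of \ref{app:prop3} shows that $\bLam^{A\cup R}$ is the only solution. There are at most $h+1$ rounds, each using polynomially many arithmetic operations. $\hfill\square$

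\subsection{Proof of \textit{Proposition 4}}\label{app:prop4}
\textit{Proof}. For a nonempty $B\subseteq\cH$, put $b:=|B|$. Let $x$ be the number of edges between $B$ and $\partial B$, and let $p$ be the number of nodes of $\partial B$ with exactly one neighbor in $B$. Then $x\geq2|\partial B|-p$. Each of these $p$ nodes is an anchor unless it has at least $k$ neighbors in $\partial B$. Let $R\subseteq B$ be the set of nodes with at least $4k+1$ anchors relative to $B$. The nodes of $B\setminus R$ have at most $4kb$ anchors in total, so
\begin{equation}\label{eq:count}
\vol(R)\geq p-\frac{2e(\partial B)}{k}-4kb .
\end{equation}

(a) Let $k=k_\epsilon$. If two nodes had $k-1$ common neighbors, then $k+1$ nodes would span at least $2(k-1)$ edges. This exceeds $(2-\epsilon)(k+1)$, because $\epsilon(k+1)>4$. So two nodes have at most $k-2$ common neighbors, and \eqref{eq:codeg} holds.

Applying the hypothesis to $B\cup\partial B$ gives $x+e(\partial B)\leq(2-\epsilon)(b+(x+p)/2)$, and hence
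\begin{equation*}
p\geq\frac{\epsilon x}{2-\epsilon}-2b+e(\partial B).
\end{equation*}
Applying it to $B$ gives $x\geq\vol(B)-2(2-\epsilon)b$. Since $k\geq2$ and $b\leq\vol(B)/\delta$, inequality \eqref{eq:count} yields
\begin{equation*}
\vol(R)\geq\frac{\epsilon}{2-\epsilon}\big(\vol(B)-\delta_\epsilon b\big)\geq\kappa\,\vol(B),\qquad\kappa:=\frac\epsilon2\Big(1-\frac{\delta_\epsilon}{\delta}\Big).
\end{equation*}
Thus $\vol(B_\ell)\leq e^{-\kappa\ell}\vol(\cH)<1$, and $B_\ell$ is empty.

(b) Let $k=\lceil\Delta/10\rceil$. For $u\neq v$,
\begin{equation*}
|N[u]\cap N[v]|\leq2(\Delta+1)-\big(2+|\partial\{u,v\}|\big)\leq\Delta/20 .
\end{equation*}
This gives \eqref{eq:codeg}. For adjacent $u,v$ it also gives $\Delta\geq40$, so $4k\leq\Delta/2$. Next, $p\geq2|\partial B|-\Delta b\geq\frac{19}{20}\Delta b$. The set $S=\partial B$ has at most $\Delta b\leq\Delta h$ nodes, so
\begin{equation*}
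2e(S)\leq\Delta|S|-|\partial S|\leq\Delta^2b/40 .
\end{equation*}
By \eqref{eq:count}, $\vol(R)\geq(\frac{19}{20}-\frac14-\frac12)\Delta b=\Delta b/5$. Hence $|R|\geq b/5$, and $|B_\ell|\leq e^{-\ell/5}h<1$. $\hfill\square$

\subsection{Proof of \textit{Theorems 3 and 4}}\label{app:thm34}
\textit{Proof}. The derivations of \eqref{eq:codeg} in \ref{app:prop4} do not involve the hidden set. So in both theorems the networks with no hidden node are peelable as well.

Theorem \ref{thm3}(a) follows from Proposition \ref{prop4}(a) and Theorem \ref{thm1}. For (b), put $t:=\lfloor4/\epsilon\rfloor-2\geq2$ and $\cO=\{0,1,\ldots,t\}$. In the first network, one hidden node is joined to every observed node with weight $1$. In the second, one hidden node is joined to $1,\ldots,t$ with weight $t/(t+1)$, and node $0$ is joined to $1,\ldots,t$ with weight $1/(t+1)$. Both Kron reductions are the complete graph on $\cO$ with weights $1/(t+1)$. The first graph is a tree with no observed edge. The second is the complete bipartite graph $K_{2,t}$ and has $t$ observed edges. Its maximum average degree is $4-8/(t+2)\leq4-2\epsilon$. The hidden degrees are $t+1$ and $t$.

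For Theorem \ref{thm4}(a) we use a standard fact \cite[Section 4.6]{hlw}. For every $\Delta\geq3$ and $\theta>0$ there is $\gamma'>0$ such that, with probability tending to one, every set $S$ of at most $\gamma'm$ nodes of a random $\Delta$-regular graph has at least $(\Delta-2-\theta)|S|$ outgoing edges. The graph is also connected with probability tending to one. With $\theta=0.1$, such sets satisfy $e(S)\leq1.05|S|$. Take $\epsilon=0.95$, so that $k_\epsilon=4$ and $\delta_\epsilon=1.05\,(2+18/0.95)<22$. With $\gamma=\gamma'/(\Delta+1)$ and $\delta=22$, Proposition \ref{prop4}(a) applies to every hidden set of size at most $h\leq\gamma m$, and gives $\ell\leq C\log(\Delta h)$.

In case (b), Proposition \ref{prop4}(b) gives the same bound on $\ell$ with $\gamma=\gamma_0/\Delta$. In both cases we apply Theorems \ref{thm1} and \ref{thm2} and use $Q^{\log(\Delta h)}=(\Delta h)^{\log Q}$. $\hfill\square$

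\subsection{Proof of \textit{Theorem 5}}\label{app:thm5}
\textit{Proof}. In both graphs, each node in the outermost layer of a hidden ball around $\{u,v\}$ has its $\Delta-1\geq4k+1$ children as anchors. So both networks are $(k,\ell)$-peelable. Put $\bb:=\bb_{uv}$. The Laplacian of $\cG'$ is $\bL'=\bL-\bb\bb^T$. The spectral gap gives $\bb^T\bL^\dagger\bb\leq1/2$, so $\cG'$ is connected and
\begin{equation}\label{eq:SM}
(\bL')^\dagger=\bL^\dagger+\frac{\bL^\dagger\bb\bb^T\bL^\dagger}{1-\bb^T\bL^\dagger\bb}.
\end{equation}

The set $\partial\cH$ consists of two halves, one on the side of $u$ and one on the side of $v$, each of size $q:=(\Delta-1)^\ell$. By the symmetry of the tree, the probability vectors $\bg_u$ and $\bg_v$ of $\cG$ are constant on each half. Their entries are thus at most $1/q$, and $\Vert\bg_u-\bg_v\Vert_2^2\leq2/q$.

Let $\bff$ be a zero-sum vector supported on $\cO$. Then $\bL^\dagger\bff$ is harmonic on $\cH$. Extend $\bg_u,\bg_v$ by zero to $\cV$. Lemma \ref{lem1}(a), the Cauchy--Schwarz inequality and the spectral gap give
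\begin{equation*}
(\bb^T\bL^\dagger\bff)^2=\big((\bg_u-\bg_v)^T\bL^\dagger\bff\big)^2\leq\frac{\Vert\bg_u-\bg_v\Vert_2^2}{4}\,\bff^T\bL^\dagger\bff\leq\frac{\bff^T\bL^\dagger\bff}{2q}.
\end{equation*}

Choose the offsets so that the noiseless signals have mean zero on $\cO$. They are then nondegenerate Gaussian vectors on the zero-sum subspace of $\mathbb R^{\cO}$. Whiten their law under $\cG$. By \eqref{eq:SM} and the last inequality, the covariance under $\cG'$ becomes the identity plus a positive semi-definite matrix of rank at most one and norm $\theta\leq1/q$. The Kullback--Leibler divergence between the laws of $n$ signals is
\begin{equation*}
\frac n2\big(\theta-\log(1+\theta)\big)\leq\frac{n}{4q^2}\leq\frac18 .
\end{equation*}
Adding independent noise cannot increase it. By Pinsker's inequality, the total variation distance is at most $1/4$. The two graphs have different numbers of edges, so the two failure probabilities of any estimator sum to at least $3/4$. $\hfill\square$

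\end{document}
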